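# Capacity and Delay of Globally Optimal Free Flight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aircraft that all fly their globally time-optimal routes can be kept a distance $\delta$ apart by delaying their take-offs. We determine, up to logarithmic factors, how the least possible mean delay scales with $\delta$ and with the request rate $\lambda$. We assume one flight level, one constant airspeed, a smooth steady wind that is uniformly slower than the aircraft, and Poisson requests whose origin–destination pairs have a continuous, compactly supported density. Below $\lambda\approx\delta^{-1}$ the delay is about $\lambda\delta^2$. There it jumps from about $\delta$ to about one flight duration, and it stays at that level up to $\lambda\approx\delta^{-2}$. Beyond this rate no choice of routes keeps the delay bounded.

## 1 Introduction

Free Flight promises every aircraft the route that suits it best. At fixed altitude and airspeed, this route solves Zermelo's navigation problem [1]. Borndörfer, Danecker and Weiser compute it by a graph search followed by continuous refinement [2], and they give conditions under which Newton's method converges to the global optimum [3]. An eikonal approach is developed in [4]. These works treat a single flight. Their benefit depends on whether the optimal routes of many flights can be flown in the same airspace.

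This question has been studied computationally. Sridhar et al. [5] deconflict wind-optimal transatlantic routes, and Barnier and Allignol [6] resolve conflicts by ground holding. Stollenwerk et al. [7] formulate essentially the problem treated here: keep the wind-optimal trajectories and minimize the total departure delay. Simulations show the delay growing with the traffic density [8]. The analogous problem in graphs is known as direct routing [9]. In the plane, of the order of $\delta^{-2}$ well separated discs of diameter $\delta$ can be rearranged in bounded time if they may stop and make detours [10]. We know of no proved scaling law for optimal routes.

Two random flights that are airborne together conflict with probability of order $\delta$. This suggests that optimal routes can be granted to about $\delta^{-1}$ flights per unit time, although there is room for $\delta^{-2}$. We show that both rates are thresholds. Under the assumptions listed in the abstract, for small $\delta$, a long planning horizon and $\Lambda=\log(1/\delta)$, the least mean delay $D$ behaves as follows (Theorem 12).

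| Request rate | Least mean delay |
|---|---|
| $\lambda\le c\,\delta^{-1}$ | $c\lambda\delta^2\le D\le C\lambda\delta^2\Lambda^2$ |
| $C\delta^{-1}\Lambda^2\le\lambda\le c\,\delta^{-2}/\Lambda$ | $c/\Lambda\le D\le C\Lambda^2$ |
| $\lambda\ge C\delta^{-2}$ | at least linear in the horizon, whatever routes are flown |

The constants depend on the wind, the airspeed and the demand density. No uniqueness or second order condition is imposed on the routes. If all routes in the support of the demand are unique and free of conjugate points, then $D\le C$ for all $\lambda\le c\,\delta^{-2}$.

Thus exactly optimal routes cost at most a logarithmic factor in capacity, and at most a constant factor in the latter case. An explicit online rule achieves this without examining any pair of flights. Short delays, however, are possible only up to about the square root of the capacity. Above that rate, even a scheduler that knows all requests in advance must delay a fixed share of the flights by $c/\Lambda$.

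The rule adapts an idea of Holzer and Wattenhofer [11] from distributed computing, where a slowly moving pebble starts breadth-first searches that never collide. We combine it with an estimate of the type of Mather's crossing lemma [12]. The lower bound uses Hörmander's theorem on oscillatory integrals [13, 14] to force conflicts, in the spirit of Fourier-analytic lower bounds for incidences [15]. A weighted form of the Kleitman–Winston algorithm [16] then handles all schedules at once. Spectral bounds were used to count independent sets by Alon and Rödl [17].

Section 2 defines the problem. Section 3 collects properties of optimal routes and describes the rule. Section 4 proves the bounds, and Section 5 discusses their scope.

## 2 The Free Flight Deconfliction Problem

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $|W|$ for Lebesgue measure and $\#S$ for cardinality. The letters $c$ and $C$ denote positive constants that depend only on the wind, the airspeed and the demand density. They may change from line to line. The separation $\delta$ is always sufficiently small, and $\Lambda:=\log(1/\delta)$.

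Expected sums over the points of a Poisson process are computed by Mecke's formula [18, Ch. 4]. It says that, seen from one or two of its points, the rest of the process has the original distribution.

### 2.2 Problem Statement

Let $\bar v$ be the airspeed and let $w\in C^\infty(\mathbb R^2,\mathbb R^2)$ be a wind field with $\|w\|\le\bar c_0<\bar v$. Set $v_\pm:=\bar v\pm\bar c_0$. As in [3], flying along a Lipschitz path $\xi$ takes the time $\int f(\xi,\dot\xi)$, where

$$
f(x,v)=\frac{-v\cdot w+\sqrt{(v\cdot w)^2+(\bar v^2-\|w\|^2)\|v\|^2}}{\bar v^2-\|w\|^2},\qquad w=w(x).
$$

The minimal flight time $d(x,y)$ satisfies the triangle inequality and

$$
\|x-y\|/v_+\le d(x,y)\le\|x-y\|/v_-. \tag{1}
$$

An *optimal route* is a global minimizer $\gamma:[0,T]\to\mathbb R^2$, parametrized by flight time. Its pieces are optimal as well:

$$
d(\gamma(s),\gamma(s'))=s'-s\qquad(s\le s'). \tag{2}
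$$

For each pair $(x_O,x_D)$ of origin and destination we fix one optimal route in a measurable way.

**Definition 1.** The *demand* is a bounded, compactly supported probability density $q(x_O,x_D)$ that is bounded away from zero on some nonempty open set. The *requests* form a Poisson process of intensity $\lambda q$ on $\mathbb R^2\times\mathbb R^2\times[0,H]$. Request $i$ has an optimal route $\gamma_i$ of duration $T_i$ and a desired take-off time $t_i\in[0,H]$.

We fix an upper bound $\bar T\ge1$ for the durations. A *random route* is the route of a pair with density $q$.

**Definition 2.** A *schedule* assigns a delay $a_i\ge0$ to each request. Aircraft $i$ is airborne, at the position $\gamma_i(t-t_i-a_i)$, while $0\le t-t_i-a_i\le T_i$. Two flights are in *conflict* if at some time both are airborne and less than $\delta$ apart. The *least mean delay* is

$$
D=D(\lambda,\delta,H):=\frac1{\lambda H}\,\mathbb E\Big[\inf\sum_i a_i\Big],
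$$

where the infimum runs over all conflict-free schedules.

Separation is required during the entire flight, and the schedule may depend on all requests.

## 3 Optimal Routes and the Wave Rule

### 3.1 Optimality Conditions

Let $\nu(\theta)=(\cos\theta,\sin\theta)$. Optimal routes exist and are *extremals*: position and heading solve Zermelo's equations

$$
\dot x=w(x)+\bar v\,\nu(\theta),\qquad \dot\theta=-\nu(\theta)^Tw_x(x)\,\nu'(\theta).
$$

Their flow is smooth and defined for all times. We use it to prolong routes in both directions. Let $\Omega$ be a square containing all routes of the demand, prolonged by time $1$ at both ends.

The *cut time* $t_{\rm cut}(x,\theta)\in(0,\infty]$ is the largest time up to which the extremal starting in $(x,\theta)$ is optimal. A route of duration $T<t_{\rm cut}$ is called *regular*. Since $f$ is a complete Finsler metric, the following facts hold [19, Ch. 8].

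- The cut time is continuous.
- An optimal route is regular if and only if it is the only one between its endpoints and has no conjugate point.
- At a regular route with $T>0$, the map $(x_O,\theta,T)\mapsto(x_O,x_D)$ is a local diffeomorphism.

The absence of conjugate points is Jacobi's form of the second order condition used in [3]. We call the demand *regular* if all pairs in the support of $q$ have regular routes. In a constant wind every demand is regular.

**Definition 3.** The *margins* $\kappa_-$ and $\kappa_+$ of an optimal route $\gamma:[0,T]\to\mathbb R^2$ are the largest numbers in $[0,1]$ such that $\gamma$ is optimal on $[-\kappa_-,T]$ and on $[0,T+\kappa_+]$, respectively. We set $\kappa:=\max(\kappa_-,\kappa_+)$.

For a regular demand, $\kappa$ is bounded away from zero by compactness. The first lemma says that optimal routes which leave a small disc with different headings cannot come together again.

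**Lemma 1.** *Let $\gamma_1,\gamma_2$ be optimal routes in $\Omega$ whose initial points are at most $\varepsilon$ apart, and likewise their final points. Let $0<L\le1$. Suppose that $\gamma_1$ has duration at least $L$ and stays optimal when prolonged backward by $L$. Then the initial headings differ by at most $C_0\varepsilon/L$, for a constant $C_0$.*

The proof is given in the appendix. The second lemma bounds the concentration of traffic.

**Lemma 2.** *Let $0<\rho\le1$. A random route satisfies $\kappa_+\le\rho$ with probability at most $C\rho$.*

*Moreover, let $x\in\mathbb R^2$, let $J$ be an arc of headings, and let $0<\varepsilon\le\bar s\le2\bar T$. Consider the event that $\kappa_+\le\rho$ and that the prolonged route is within $\varepsilon$ of $x$, with heading in $J$, at some time $|s|\le\bar s$. Its probability is at most*

$$
C\rho\,\bar s\,\varepsilon\,(|J|+\varepsilon).
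$$

*Proof.* The map $(x_O,\theta,T)\mapsto(x_O,x_D)$ is Lipschitz on bounded sets, and $q$ is bounded. It therefore suffices to bound the volume of the corresponding set of triples.

Fix $(x_O,\theta)$. If $\rho<1$, then $\kappa_+\le\rho$ confines $T$ to $[t_{\rm cut}-\rho,t_{\rm cut}]$. If $\rho=1$, we use $T\le\bar T$. In both cases $T$ lies in a set of length $C\rho$, which proves the first claim.

In the second event, round $s$ to a multiple of $\varepsilon$. At that time the state lies in a fixed set of volume $C\varepsilon^2(|J|+\varepsilon)$. There are at most $C\bar s/\varepsilon$ such multiples, and the flow has a bounded Jacobian on bounded sets. Hence $(x_O,\theta)$ lies in a set of volume $C\bar s\varepsilon(|J|+\varepsilon)$. ∎

### 3.2 The Wave Rule

The rule times the flights as if they had been emitted by a source that moves more slowly than any aircraft. Flights emitted together lie on a common wave front, and successive fronts are nested. The source is virtual: an aircraft takes off when its front reaches its origin.

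**Classes.** Let $\rho\in\{1,\frac12,\frac14,\dots\}$. If $\rho>\delta$, the routes with $\rho/2<\kappa\le\rho$ have *size* $\rho$. The size of all remaining routes is the largest such $\rho$ with $\rho\le\delta$. Thus $\kappa\le\rho$ and $\rho>\delta/2$ always hold.

The routes of one size form a *backward class* ($\kappa_-\ge\kappa_+$) and a *forward class* ($\kappa_-<\kappa_+$). Let $N$ be the number of classes of positive probability. Then

$$
N\le C\Lambda\ \text{ in general},\qquad N\le C\ \text{ for a regular demand}. \tag{3}
$$

We divide the time axis into *frames* of length $\bar T+2$ and assign them to the $N$ classes cyclically.

Reversing time replaces $w$ by $-w$, exchanges the two margins and preserves conflicts. We therefore describe gates, lanes and slots for a backward class of size $\rho$. A forward class receives the time-reversed construction within its own frames.

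**Gates.** If $\rho>\delta$, cover $\Omega$ by a square grid of mesh $v_-\rho/12$. Each route of the class is optimal on $[-\rho/2,T]$. By (1) and (2), the piece $\gamma([-\rho/3,-\rho/6])$ has diameter at least $v_-\rho/6$. It therefore meets a grid line, at a time $\sigma=\sigma(\gamma)\in[-\rho/3,-\rho/6]$. If $\rho\le\delta$, we use the mesh $\delta$ and set $\sigma=0$.

Take a closed walk that traverses each grid edge twice. Along it, place an $M$-periodic sequence of *gates* $g_k$, $k\in\mathbb Z$, in steps of length at most $\delta$. Each route then has an index $j\in\{0,\dots,M-1\}$ with $\|\gamma(\sigma)-g_j\|\le\delta$. Set

$$
\Delta:=5\delta/v_-,\qquad R:=\lfloor1/\Delta\rfloor .
$$

By repeating gates we arrange that $R$ divides $M$, with $M\le C/(\rho\delta)$.

**Lanes.** Let $\alpha:=12C_0\delta/\rho$. If $\alpha<1$ and $\rho>\delta$, divide the circle of headings into an even number of equal *sectors* of length in $(\alpha,2\alpha]$, numbered consecutively. Otherwise use the whole circle as the only sector. The *lane* $(j,l)$ consists of the routes with index $j$ whose heading at time $\sigma$ lies in sector $l$.

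**Slots.** A frame of the class that begins at time $t$ contains the *emission times* $t+\Delta,\dots,t+R\Delta$. List all emission times of the class in increasing order as $(e_k)_{k\in\mathbb Z}$. The *slots* of lane $(j,l)$ are the times $e_k$ with

$$
k\equiv j+lM\pmod{2M}.
$$

They recur with the period

$$
\Pi=2(M/R)N(\bar T+2)\le CN/\rho. \tag{4}
$$

A flight that uses the slot $e_k$ takes off at time $e_k-\sigma$.

**Assignment.** Requests are handled in the order of their times $t_i$. Request $i$ receives the first unused slot of its lane after time $t_i+\bar T+1$. In backward and forward classes alike we have $-1\le\sigma\le\bar T+1$, so the resulting delay is nonnegative.

## 4 Proof of the Scaling Laws

We first prove the two upper bounds. We then extract two crossing streams from the demand and derive the lower bounds from them.

### 4.1 Upper Bound for Dense Traffic

**Lemma 3.** *For any finite set of requests from the $N$ classes, the wave rule produces a conflict-free schedule.*

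*Proof.* Each flight takes place in the interior of the frame that contains its slot. So we only need to consider two flights of one class, which we may take to be a backward class.

Let their slots be $e_k$ and $e_{k'}$ with $k\le k'$. Let $x,x'$ be the points $\gamma(\sigma)$ of the two routes. Suppose that at time $t$ they are in conflict at the positions $y,y'$. Both routes are optimal from time $\sigma$ on, so

$$
t-e_k=d(x,y),\qquad t-e_{k'}=d(x',y').
$$

If $k<k'$, the triangle inequality and (1) give

$$
(k'-k)\Delta\le e_{k'}-e_k\le d(x,x')+d(y',y)\le\frac{(k'-k)\delta+3\delta}{v_-}<(k'-k)\Delta,
$$

a contradiction.

If $k=k'$, the flights belong to different lanes with the same gate and with sector numbers of the same parity. In particular, there is more than one sector, and the headings at $x$ and $x'$ differ by more than $\alpha$. But Lemma 1, with $\varepsilon=2\delta$ and $L=\rho/6$, bounds this difference by $\alpha$. ∎

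**Theorem 4.** *If $\lambda\le c\,\delta^{-2}/N$, the mean delay under the wave rule is at most $CN^2$.*

*Proof.* Sectors have length at most $C\delta/\rho$. Apply Lemma 2 with $\varepsilon=\delta$ and $\bar s=2\rho$, after reversing time for a forward class. It shows that a lane of size $\rho$ has probability at most $C\rho\delta^2$. By (4), the expected number of requests per lane and period is at most $C\lambda\delta^2N\le\frac14$.

Fix a request, and number the slots of its lane so that slot $0$ is the first one it may use. Suppose that it finds the slots $0,\dots,K-1$ taken, where $K\ge1$. Let $-j-1$ be the last unused slot before slot $0$. Then the slots $-j,\dots,K-1$ are held by earlier requests, each of which had its first admissible slot among $-j,\dots,0$.

So at least $j+K$ other requests of the lane fall into a certain interval of length $(j+1)\Pi$. Their number is Poisson with mean at most $(j+1)/4$. By the exponential Markov inequality, the probability that this happens for some $j\ge0$ is at most

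$$
\sum_{j\ge0}\exp\Big(\frac{j+1}2-j-K\Big)\le5\exp(-K).
$$

The expected delay of the request is therefore at most $\bar T+2+C\Pi\le CN/\rho$. By Lemma 2, a class of size $\rho$ has probability at most $C\rho$. Summing over the $N$ classes gives the claim. ∎

### 4.2 Upper Bound for Sparse Traffic

For two routes $\gamma,\gamma'$, let $B(\gamma,\gamma')$ be the set of integers $\lfloor u/\delta\rfloor$ such that a conflict occurs when $\gamma'$ takes off $u\in\mathbb R$ time units after $\gamma$. Nearly head-on encounters make this set large, so we need its second moment.

**Lemma 5.** *Let $\gamma$ be a fixed route of the demand and $\gamma'$ a random route. Then $b:=\#B(\gamma,\gamma')$ satisfies*

$$
b\le C/\delta,\qquad \mathbb E\,b\le C,\qquad \mathbb E\,b^2\le C\Lambda.
$$

*Proof.* Let $y_k:=\gamma(k\delta)$ for $0\le k\le T/\delta$, and let $\varepsilon:=(1+v_+)\delta$. Let $E_k$ be the event that $\gamma'$ comes within $\varepsilon$ of $y_k$.

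A conflict at the positions $\gamma(s),\gamma'(s')$ has $u=s-s'$ and implies $E_k$ for $k=\lfloor s/\delta\rfloor$. By (1) and (2), the times at which $\gamma'$ is within $\varepsilon$ of $y_k$ differ by at most $2\varepsilon/v_-$. Hence $b\le C\sum_k\mathbf 1_{E_k}$. Lemma 2 with $\rho=1$ gives $\mathbb P(E_k)\le C\delta$, and the first two claims follow.

For the third it suffices to prove

$$
\mathbb P(E_k\cap E_l)\le\frac{C\delta}{1+|k-l|}+C\delta^2\Lambda. \tag{5}
$$

We may assume that $|k-l|$ exceeds a large constant. Since $\|y_k-y_l\|\ge v_-|k-l|\delta$, the two passages of $\gamma'$ are then at least $L:=c|k-l|\delta$ apart in time. By symmetry, we consider the case that the passage near $y_k$ comes first, at a time $s'$.

By Lemma 2, the case $s'\le\varepsilon$ has probability at most $C\delta^2$. Otherwise $\bar s/2<s'\le\bar s$ for some $\bar s=2^i\varepsilon\le2\bar T$. By Lemma 1, all routes with this property have their heading at time $s'$ in one arc of length $C\delta(1/L+1/\bar s)$. By Lemma 2, they have probability at most $C\delta^2(\bar s/L+1)$. Summing over the at most $C\Lambda$ values of $\bar s$ gives (5). ∎

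**Theorem 6.** *If $\lambda\le c/\delta$, then $D\le C\lambda\delta^2\Lambda^2$.*

*Proof.* For an integer $K\ge1$ let

$$
b_K(i,i'):=\#\{n\in B(\gamma_i,\gamma_{i'}):|n\delta-(t_{i'}-t_i)|\le K\delta\},\qquad Y_K(i):=\sum_{i'\ne i}b_K(i,i').
$$

Suppose that $i'$ has one of the $K$ delays $0,\delta,\dots,(K-1)\delta$. Then it excludes at most $b_K(i,i')$ of these delays for $i$.

Let $K_i$ be the least $K$ with $Y_K(i)<K$. It exists because there are finitely many requests. Handle the requests in order of increasing $K_i$. By induction, each finds a conflict-free delay among $0,\delta,\dots,(K_i-1)\delta$. It remains to bound

$$
\mathbb E(K_i-1)\le\sum_{K\ge1}\mathbb P(Y_K(i)\ge K).
$$

Given request $i$, the variable $Y_K(i)$ is a sum over a Poisson process. Its $j$-th cumulant is the integral of $b_K^j$ against the intensity. We have $b_K\le b$ and $\int b_K\,dt_{i'}\le2K\delta b$. Put $z:=\lambda\delta\Lambda$. By Lemma 5, the mean is at most $CK\lambda\delta\le K/2$, the variance at most $CKz$, and the fourth cumulant at most $CKz\delta^{-2}$. The second and fourth central moments give

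$$
\mathbb P(Y_K(i)\ge K)\le C\min\Big\{\frac zK,\ \frac z{\delta^2K^3}+\frac{z^2}{K^2}\Big\}.
$$

Use the first bound for $K\le1/\delta$ and the second for larger $K$. Since $z\delta\le1$, the sum is at most $Cz\Lambda$. The mean delay is at most $\delta$ times this. ∎

### 4.3 Two Crossing Streams

The next lemma shows that every demand contains two streams whose crossing times depend on both routes in a nondegenerate way.

**Lemma 7.** *There are a constant $c_1>0$ and a smooth real function $\varphi(\ell,\ell')$, defined near $[0,1]^2\times[0,1]^2$ and independent of $\lambda,\delta,H$, with*

$$
|\varphi|\le\tfrac14,\qquad\det\frac{\partial^2\varphi}{\partial\ell\,\partial\ell'}\ne0,
$$

*such that the following holds. Using independent thinning, one can select two disjoint streams of requests, and give each selected flight a label $\ell\in[0,1]^2$ and a reference point on its route, with these properties.*

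*i) The pairs $(\ell,t)$, where $t$ is the time at which the undelayed flight passes its reference point, form two independent Poisson processes of intensity $\lambda_1:=c_1\lambda$ on $[0,1]^2\times[\bar T,H]$.*

*ii) Flights of the first and second stream with labels $\ell,\ell'$ that actually pass their reference points at times $t,t'$ are in conflict if*

$$
|t-t'+\varphi(\ell,\ell')|<\delta/v_+. \tag{6}
$$

*Proof.* Take a pair $x_O\ne x_D$ in an open set on which $q\ge c$, and move $x_D$ slightly back along its route. The route is now regular, and the pair is still in that set. Let $T$ be its duration and $(x_*,\theta_*)$ its state at time $T/2$. Put $V(\theta):=w(x_*)+\bar v\nu(\theta)$.

Choose $\theta_*'\ne\theta_*$ close to $\theta_*$. The extremal of duration $T$ with middle state $(x_*,\theta_*')$ is then also regular, with endpoints in the same open set. The vectors $V(\theta_*)$ and $V(\theta_*')$ are linearly independent, because $0$ lies inside the circle traced by $V$. Fix a vector $e$ parallel to neither.

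For $\ell=(r,\theta)$ let $\gamma_\ell$ be the extremal with state $(x_*+re,\theta)$ at time $0$. Since $e$ is transversal to the route, the facts in Section 3.1 show that

$$
(\ell,s_-,s_+)\mapsto(\gamma_\ell(-s_-),\gamma_\ell(s_+))
$$

is a diffeomorphism on a small box around $(0,\theta_*,T/2,T/2)$. The pairs in its image have $q\ge c$, and their unique optimal routes are the corresponding pieces of $\gamma_\ell$. The same holds for $\theta_*'$, and the two images are disjoint if the boxes are small.

We take $\gamma_\ell(0)$ as reference point. For $\bar T\le t\le H$, the pairs $(\ell,t)$ then have intensity at least $c\lambda$. Rescaling the labels and thinning gives i).

By the implicit function theorem, $\gamma_\ell(s)=\gamma_{\ell'}(s')$ has a unique small solution $(s,s')$, smooth in $(\ell,\ell')$. Set $\varphi:=s-s'$. The two flights pass the crossing point at the times $t+s$ and $t'+s'$. Both are airborne for a fixed time before and after, so ii) follows.

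It remains to compute the determinant at $r=r'=0$. There $s=s'=0$ for all $\theta,\theta'$, so $\varphi=0$ and $\varphi_{\theta\theta'}=0$. Define $p=p(\theta,\theta')$ by

$$
p\cdot V(\theta)=p\cdot V(\theta')=1. \tag{7}
$$

Differentiating the crossing equation with respect to $r$ gives $e+V(\theta)s_r=V(\theta')s'_r$. Hence $\varphi_r=-p\cdot e$, and likewise $\varphi_{r'}=p\cdot e$. The determinant therefore equals $(p_{\theta'}\cdot e)(p_\theta\cdot e)$. From (7) we obtain

$$
p_{\theta'}\cdot V(\theta)=0,\qquad p_{\theta'}\cdot V(\theta')=-\bar v\,p\cdot\nu'(\theta').
$$

The line $\{v:p\cdot v=1\}$ meets the circle traced by $V$ in two points, so it is not a tangent, and $p\cdot\nu'(\theta')\ne0$. Thus $p_{\theta'}$ is nonzero and orthogonal to $V(\theta)$, which gives $p_{\theta'}\cdot e\ne0$. By symmetry $p_\theta\cdot e\ne0$. For small enough boxes, both conditions on $\varphi$ hold throughout. ∎

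A *block* is a time interval of length $1$ in $[\bar T,H]$. A flight of either stream belongs to the block if its undelayed reference time does. When working with one block, we shift it to $[0,1]$.

### 4.4 Abundance of Conflicts

Suppose that almost every label of both streams is offered a passing time in almost every short time window. We show that conflicts between the offered times are then about as frequent as between random ones. The tool is the following case of Hörmander's theorem ([13]; see also [14, Ch. IX, §1]).

**Theorem 8 (Hörmander).** *Let $\varphi$ be smooth and real near $[0,1]^2\times[0,1]^2$, with $\det\partial^2\varphi/\partial\ell\,\partial\ell'\neq0$. Then for all $F,F'\in L^2([0,1]^2)$ and $\omega\in\mathbb R$,*

$$
\Big|\iint e^{i\omega\varphi(\ell,\ell')}F(\ell)F'(\ell')\,d\ell\,d\ell'\Big|\le\frac{C_\varphi}{1+|\omega|}\,\|F\|_{L^2}\|F'\|_{L^2}.
$$

Let $1/\tau$ and $m\ge2$ be positive integers with $h:=\tau/m\le\frac18$. For each stream, partition a copy of $[0,1]^2\times[0,1]$ into cubes of side $h$. A *window* is a time interval $[j\tau,(j+1)\tau)$. A *column* consists of the $m$ cubes that lie over one square of labels and within one window. It has volume $h^2\tau$.

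A cube of the first copy and a cube of the second are *adjacent* if they contain points with $|t-t'+\varphi(\ell,\ell')|\le h$.

For a set $S$ of cubes in one copy, let $Z(S)$ be the union of the columns that contain no cube of $S$. The *weight* of a cube in $S$ is $h^2\tau$ divided by the number of cubes of $S$ in its column.

**Lemma 9.** *There is a constant $\eta>0$ with the following property. Let $\tau\log(1/h)\le\eta$. Let $S,S'$ be sets of cubes in the first and second copy with $|Z(S)|\le\eta$ and $|Z(S')|\le\eta$. Then some cube of $S$ is adjacent to cubes of $S'$ of total weight at least $h/4$.*

*Proof.* For bounded real functions on $[0,1]^3$, extended by zero, define

$$
Q(\mu,\mu'):=\frac1{2h}\int_{|t-t'+\varphi(\ell,\ell')|\le h}\mu(\ell,t)\,\mu'(\ell',t')\,d\ell\,dt\,d\ell'\,dt'.
$$

Let $\mathbf 1$ be the indicator of $[0,1]^3$. The times $t\in[\frac38,\frac58]$ alone show that $Q(\mathbf 1,\mathbf 1)\ge\frac14$.

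Write $\hat\mu(\ell,\omega)=\int\mu(\ell,t)e^{-i\omega t}dt$. By Plancherel's theorem,

$$
Q(\mu,\mu')=\frac1{2\pi}\int\frac{\sin h\omega}{h\omega}\iint e^{i\omega\varphi(\ell,\ell')}\,\overline{\hat\mu(\ell,\omega)}\,\hat\mu'(\ell',\omega)\,d\ell\,d\ell'\,d\omega .
$$

Theorem 8 and the Cauchy–Schwarz inequality give

$$
|Q(\mu,\mu')|\le C\|\mu\|_*\|\mu'\|_*,\qquad\|\mu\|_*^2:=\iint\frac{|\hat\mu(\ell,\omega)|^2}{1+|\omega|}\,d\omega\,d\ell\le2\pi\|\mu\|_{L^2}^2. \tag{8}
$$

Let $\mu_S$ be the density that spreads the weight of each cube of $S$ uniformly over that cube. Put $u:=\mu_S+\mathbf 1_{Z(S)}-\mathbf 1$ and fix $\ell$. Then $|u|\le m$ and $\int|u|\,dt\le2$, and $u$ has integral zero over every window. Its primitive $U(t):=\int_0^tu$ is thus supported in $[0,1]$ and satisfies $|U|\le\tau$. For $s>0$ we obtain

$$
\|U(\cdot+s)-U\|_{L^\infty}\le\min(ms,2\tau),\qquad\|U(\cdot+s)-U\|_{L^1}\le2\min(s,\tau).
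$$

The product of these two bounds dominates the squared $L^2$-norm. We use Plancherel's theorem with $\int_0^\infty4\sin^2(\omega s/2)s^{-2}ds=\pi|\omega|$, and split the integral at $s=h$ and $s=\tau$. This yields

$$
\int\frac{|\hat u|^2}{|\omega|}\,d\omega=2\int_0^\infty\frac{\|U(\cdot+s)-U\|_{L^2}^2}{s^2}\,ds\le2\tau\,(2+4\log m+4)\le C\eta .
$$

Consequently

$$
\|\mu_S-\mathbf 1\|_*\le\|u\|_*+\|\mathbf 1_{Z(S)}\|_*\le C\sqrt\eta,
$$

and the same holds for $S'$. By (8), $Q(\mu_S,\mu_{S'})\ge\frac14-C\sqrt\eta\ge\frac18$ if $\eta$ is small.

Since $\int\mu_S\le1$, there is a point $(\ell,t)$ in a cube of $S$ for which the set $\{(\ell',t'):|t-t'+\varphi|\le h\}$ has $\mu_{S'}$-mass at least $h/4$. That cube has the required property. ∎

### 4.5 Lower Bound for Dense Traffic

There are too many schedules for a union bound. We show instead that each of them avoids one of comparatively few large sets.

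**Lemma 10.** *Let $\tau\log(1/h)\le\eta$. There is a family $\mathcal Z$ of at most $\exp(Ch^{-1}\log^2(1/h))$ sets, each a union of columns of one copy with volume greater than $\eta$, with the following property. Let $I,I'$ be sets of cubes in the first and second copy such that no cube of $I$ is adjacent to a cube of $I'$. Then some $Z\in\mathcal Z$ contains no cube of $I\cup I'$.*

*Proof.* Fix an order of the cubes. Let $S$ and $S'$ initially contain all cubes of their copies, and let $F=\emptyset$. As long as $|Z(S)|\le\eta$ and $|Z(S')|\le\eta$, take the first cube of $S$ with the property in Lemma 9 and proceed as follows.

- If the cube is not in $I$, remove it from $S$.
- If it is in $I$, add it to $F$ and remove all cubes adjacent to it from $S'$.

Every step removes a cube, so the procedure stops. The inclusions $I\subseteq S$ and $I'\subseteq S'$ are preserved. At the end, $Z(S)$ or $Z(S')$ has volume greater than $\eta$. We output this set, which contains no cube of $I\cup I'$.

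The output is determined by $F$, because a cube examined during the run lies in $I$ if and only if it lies in the final set $F$. To bound $\#F$, let $n(A)$ be the number of cubes of $S'$ in the column $A$, and put

$$
\Psi:=h^2\tau\sum_A\ \sum_{j=1}^{n(A)}\frac1j .
$$

Initially $\Psi\le1+\log m$, and $\Psi$ is never negative. Removing a set of cubes lowers $\Psi$ by at least their total weight before the removal. Each addition to $F$ therefore lowers $\Psi$ by at least $h/4$, so $\#F\le4(1+\log m)/h$. As there are $h^{-3}$ cubes in a copy, the number of possible sets $F$ is as claimed. Let $\mathcal Z$ be the family of all outputs. ∎

**Theorem 11.** *Let $\lambda\ge C\delta^{-1}\Lambda^2$ and fix a block. With probability at least $1-\exp(-c\lambda)$, every conflict-free schedule delays at least $c\lambda$ flights of this block by at least $c/\Lambda$ each.*

*Proof.* Since $\varphi$ is Lipschitz, there is $c_2>0$ such that for $h\le c_2\delta$ any two points of adjacent cubes satisfy (6). Choose

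$$
1/\tau=\lceil2\Lambda/\eta\rceil,\qquad m=\lceil\tau/(c_2\delta)\rceil .
$$

For small $\delta$ we then have $c_2\delta/2\le h\le c_2\delta$ and $\tau\log(1/h)\le\eta$. The family $\mathcal Z$ of Lemma 10 does not depend on the requests and has at most $\exp(C\delta^{-1}\Lambda^2)$ members.

For $Z\in\mathcal Z$, count the flights of the corresponding stream whose undelayed pair $(\ell,t)$ lies in the earlier half of a column of $Z$. By Lemma 7 this number is Poisson with mean at least $\eta\lambda_1/2$. By Chernoff's bound it falls below $\eta\lambda_1/4$ with probability at most $\exp(-\eta\lambda_1/16)$. If the constant in the hypothesis is large, then with probability at least $1-\exp(-\eta\lambda_1/32)$ this happens for no $Z\in\mathcal Z$.

On that event, take any conflict-free schedule. Let $I$ and $I'$ be the sets of cubes that contain the actual pair $(\ell,t)$ of a flight of the first and second stream. By (6), no cube of $I$ is adjacent to a cube of $I'$. So some $Z\in\mathcal Z$ contains no actual pair of its stream. Every flight counted for this $Z$ has been moved out of its column, and hence delayed by at least $\tau/2\ge c/\Lambda$. ∎

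### 4.6 The Scaling Laws

We can now assemble the main result.

**Theorem 12.** *Let $w$ be a smooth steady wind with $\sup\|w\|<\bar v$, and let the demand be as in Definition 1. There are constants $c,C,\delta_0>0$ such that the following holds for $\delta\le\delta_0$ and $H\ge2\bar T+2$.*

*a) If $0<\lambda\le c/\delta$, then $c\lambda\delta^2\le D\le C\lambda\delta^2\Lambda^2$.*

*b) If $\lambda\ge C\delta^{-1}\Lambda^2$, then $D\ge c/\Lambda$.*

*c) If $\lambda\le c\,\delta^{-2}/\Lambda$, then $D\le C\Lambda^2$. If the demand is regular and $\lambda\le c\,\delta^{-2}$, then $D\le C$. The wave rule achieves both bounds online.*

*d) If $\lambda\ge C\delta^{-2}$, then $D\ge cH$. This remains true if aircraft may fly arbitrary paths and the delay is measured at arrival, relative to $t_i+T_i$.*

*In particular, let $\lambda=\delta^{-\beta}$ and $\delta\to0$. Then $D=\delta^{2-\beta+o(1)}$ for $\beta<1$ and $D=\delta^{o(1)}$ for $1<\beta<2$, uniformly in $H$. For $\beta>2$, $D$ is unbounded in $H$.*

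*Proof.* The interval $[\bar T,H]$ contains at least $H/2$ disjoint blocks. Summing Theorem 11 over them gives b). Part c) follows from Lemma 3, Theorem 4 and (3). The upper bound in a) is Theorem 6.

For the lower bound in a), call two flights of one block and of different streams a *close pair* if their undelayed times satisfy

$$
|t-t'+\varphi(\ell,\ell')|\le\delta/(2v_+).
$$

By (6), the delays of a close pair add up to at least $\delta/(2v_+)$. The expected number of close pairs in a block is at least $\lambda_1^2\delta/(4v_+)$. Given a close pair, neither of its flights belongs to another one with probability at least $\exp(-2\lambda_1\delta/v_+)\ge c$. Such isolated pairs are disjoint. The expected delay per block is therefore at least $c\lambda^2\delta^2$, which proves a).

For d), choose $s_1>0$ such that a share $p_1>0$ of the demand has $d(x_O,x_D)\ge s_1$. Whatever path it takes, such a flight spends its last $s_1$ time units within distance $v_+s_1$ of its destination, and hence in a fixed bounded set. This set holds at most $C\delta^{-2}$ aircraft at a time.

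A flight with delay at most $H$ lands by time $3H$. So at most $3CH\delta^{-2}/s_1$ of these flights have delay at most $H$. This number is below $p_1\lambda H/2$ if $\lambda\delta^2$ is large enough. The expected total delay is then at least $p_1\lambda H^2/2$. ∎

## 5 Conclusion

On one flight level, with a common airspeed, a smooth steady wind slower than the aircraft and diffuse Poisson demand, separation hardly limits the number of globally optimal routes that can be flown. The wave rule comes within a logarithmic factor of the packing bound, and within a constant factor for regular demand. It relies on optimality twice: to keep successive fronts nested, and to keep the aircraft on one front apart. Punctuality is lost much earlier. Within a factor $C\Lambda^2$ of the rate $\delta^{-1}$, the least mean delay rises by a factor $\delta^{-1+o(1)}$.

The constants have not been optimized, and we do not know which of the logarithms are necessary. The lower bounds in a) and b) concern unmodified routes. How much fuel must be spent on maneuvers to avoid the jump remains open. Mixed airspeeds, time-dependent winds and demand concentrated at a few airports are not covered.

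## References

1. E. Zermelo, Über das Navigationsproblem bei ruhender oder veränderlicher Windverteilung. *Z. Angew. Math. Mech.* 11 (1931).
2. R. Borndörfer, F. Danecker, M. Weiser, A discrete-continuous algorithm for free flight planning. *Algorithms* 14 (2021).
3. R. Borndörfer, F. Danecker, M. Weiser, Newton's method for global free flight trajectory optimization. arXiv:2302.04748.
4. R. Borndörfer, A. Jocas, M. Weiser, An eikonal approach for globally optimal free flight trajectories. arXiv:2603.11830.
5. B. Sridhar et al., Strategic planning of efficient oceanic flights. *11th USA/Europe ATM R&D Seminar* (2015).
6. N. Barnier, C. Allignol, Trajectory deconfliction with constraint programming. *Knowl. Eng. Rev.* 27 (2012).
7. T. Stollenwerk et al., Quantum annealing applied to de-conflicting optimal trajectories for air traffic management. arXiv:1711.04889.
8. V. Hemmati et al., Conflict-free flight scheduling using strategic demand capacity balancing for urban air mobility operations. arXiv:2511.11854.
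9. C. Busch, M. Magdon-Ismail, M. Mavronicolas, P. Spirakis, Direct routing: algorithms and complexity. *Algorithmica* 45 (2006).
10. E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, C. Scheffer, Coordinated motion planning: reconfiguring a swarm of labeled robots with bounded stretch. *SIAM J. Comput.* 48 (2019).
11. S. Holzer, R. Wattenhofer, Optimal distributed all pairs shortest paths and applications. *Proc. PODC* (2012).
12. J. N. Mather, Action minimizing invariant measures for positive definite Lagrangian systems. *Math. Z.* 207 (1991).
13. L. Hörmander, Oscillatory integrals and multipliers on $FL^p$. *Ark. Mat.* 11 (1973).
14. E. M. Stein, *Harmonic Analysis*. Princeton University Press (1993).
15. A. Cohen, C. Pohoata, D. Zakharov, Lower bounds for incidences. *Invent. Math.* (2025).
16. D. J. Kleitman, K. J. Winston, On the number of graphs without 4-cycles. *Discrete Math.* 41 (1982).
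17. N. Alon, V. Rödl, Sharp bounds for some multicolor Ramsey numbers. *Combinatorica* 25 (2005).
18. G. Last, M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press (2017).
19. D. Bao, S.-S. Chern, Z. Shen, *An Introduction to Riemann–Finsler Geometry*. Springer (2000).

## Appendix A Supplementary Material

### A.1 Moving the Endpoints of a Route

Along an extremal, the costate is

$$
P=f_v(x,\dot x)=\frac{\nu(\theta)}{\bar v+\nu(\theta)\cdot w(x)}.
$$

Its direction is the heading, and $1/v_+\le\|P\|\le1/v_-$.

**Lemma 13.** *Let $\gamma$ be an optimal route in a fixed bounded set, leading from $x$ to $y$ in time $T\ge L>0$. Let $P$ and $P'$ be its initial and final costates. Then for $\|u\|,\|u'\|\le cL$,*

$$
d(x+u,y+u')\le T-P\cdot u+P'\cdot u'+C(\|u\|^2+\|u'\|^2)/L .
$$

*Proof.* Use the path $\gamma+\zeta$ with $\zeta(s)=(1-s/T)u+(s/T)u'$. For small $c$ we have $\|\dot\zeta\|\le v_-/2$. The velocities then stay away from zero, so the second derivatives of $f$ are bounded, and

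$$
f(\gamma+\zeta,\dot\gamma+\dot\zeta)\le1+f_x\cdot\zeta+f_v\cdot\dot\zeta+C(\|\zeta\|^2+\|\dot\zeta\|^2).
$$

By the Euler–Lagrange equation, the linear terms integrate to $P'\cdot u'-P\cdot u$. The quadratic terms integrate to at most $C(T+1/T)(\|u\|^2+\|u'\|^2)$. Since $L\le T\le C$, the claim follows. ∎

### A.2 Proof of Lemma 1

Let $\gamma_i$ lead from $x_i$ to $y_i$ in time $T_i$, with initial and final costates $P_i$ and $P_i'$. Put $G:=P_1-P_2$. The initial headings differ by at most $C\|G\|$.

We may assume that $\varepsilon/L$ is small, since the claim is trivial otherwise. By (1), $|T_1-T_2|\le2\varepsilon/v_-$, so $T_2\ge L/2$. As the flow is Lipschitz on bounded sets,

$$
\|P_1'-P_2'\|\le C(\|G\|+\varepsilon). \tag{9}
$$

Let $x_0:=\gamma_1(-L)$ and $x:=x_2+u$ with $\|u\|\le cL$. Optimality of the prolonged route gives

$$
L+T_1\le d(x_0,x)+d(x,y_1).
$$

Apply Lemma 13 to $\gamma_1|_{[-L,0]}$, to $\gamma_2$ and to $\gamma_1$. With $E:=C(\|u\|^2+\varepsilon^2)/L$ we get

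$$
\begin{aligned}
d(x_0,x)&\le L+P_1\cdot(x-x_1)+E,\\
d(x,y_1)&\le T_2-P_2\cdot u+P_2'\cdot(y_1-y_2)+E,\\
T_2&\le T_1-P_1\cdot(x_2-x_1)+P_1'\cdot(y_2-y_1)+E.
\end{aligned}
$$

The sum of these four inequalities is

$$
0\le G\cdot u+(P_1'-P_2')\cdot(y_2-y_1)+3E .
$$

Choose $u=-c'LG$ with a sufficiently small constant $c'>0$. This is admissible because $G$ is bounded. With (9) we obtain

$$
L\|G\|^2\le C\varepsilon\|G\|+C\varepsilon^2/L,
$$

and therefore $\|G\|\le C\varepsilon/L$. ∎
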